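# Critical-Rate Sampling of Graph Signals on Strong, Locally Tree-Like Expanders: A Square-Root Law and Its Maximum-Cut Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the choice of $k$ nodes can affect the mean squared error (MSE) of reconstructing a noisy $k$-bandlimited graph signal. We treat low-pass signals whose bandwidth is a fixed fraction of the number of nodes, on $d$-regular graphs with sufficiently strong two-sided spectral expansion. The graph must be locally tree-like, to a depth that depends on $d$ and on the signal-to-noise ratio (SNR) $\rho$. For a white prior we determine the MSE of *every* sampling set, with a relative error bound that is quadratic in the expansion parameter and independent of $\rho$. At high SNR every set amplifies the noise by a factor of order $\sqrt\rho$, and the first correction depends only on the number of edges leaving the set. Hence the semidefinite relaxation has a gap of order $\sqrt\rho$, and no scheme improves on greedy sampling by more than a factor close to one. The lower bound extends to non-stationary priors. For half-band signals on random regular graphs of large degree, we express the best possible gain over blind sampling through the Parisi constant.

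**Index terms:** graph signal processing, sampling, semidefinite programming, expander graphs, maximum cut

## 1. Introduction

A graph signal assigns a real number to each of the $N$ nodes of a network. If it lies in the span of $k$ known eigenvectors of the graph, then $k$ well-placed noiseless samples determine it. With noise, the reconstruction error depends on where the samples are taken.

Hashemi, Shafipour, Vikalo and Mateos [1] study this choice at the critical rate, where the number of samples equals the bandwidth. They propose a semidefinite programming (SDP) relaxation and a randomized greedy scheme, and analyze the latter through weak submodularity. For a white prior with SNR $\rho$, noise variance $\sigma^2$ and $k$ proportional to $N$, the two approaches bracket the optimal MSE loosely. The SDP lower bound is at most $\sigma^2N$, as is the universal lower bound of Chamon and Ribeiro [2]. The greedy upper bound is of order $\sigma^2N\rho$. Determinantal sampling [3] achieves order $\sigma^2N\sqrt\rho$ with $k$ samples in expectation.

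Integrality gaps for related relaxations are known for specially constructed vectors [4, 5]. Spectra of *random* subsets of many frames follow Wachter's law [6, 7], but this does not constrain optimized subsets. Quantum ergodicity on tree-like expanders [8] applies to any given subset, but concerns the masses of individual eigenvectors. Large cuts and blue-noise patterns have been proposed as sampling criteria [9, 10]. In Fourier analysis, stable critical sampling fails for certain specially constructed spectra [11].

In this paper we compute the MSE of every $k$-node set on strong, locally tree-like regular expanders, for a white low-pass prior. The leading term is the same for all sets, and the next term is a cut size. The error bound does not deteriorate as $\rho$ grows, so the square-root law holds at a fixed degree, provided the graph is sufficiently tree-like.

The proof uses an operator recursion on the covering tree. Its reflection form is borrowed from effective-medium theory [12]. Controlling a tree recursion by a convex functional follows Froese, Hasler and Spitzer [13], and continuation in the regularization parameter is standard in random matrix theory. The main new step is a Harnack inequality for the recursion that holds for arbitrary sampling sets, including those that leave large regions unsampled.

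**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The space $\ell^2$ has basis $\mathbf e_0,\mathbf e_1,\dots$, and $E_0=\mathbf e_0\mathbf e_0^\top$. The operator $b\oplus X$ acts as $b$ on coordinate $0$ and as $X$ on the remaining coordinates. A subscript "$\ge n$" sets all rows of index below $n$ to zero.

## 2. Preliminaries and Problem Statement

Let $\mathcal G$ be a connected $d$-regular graph with adjacency matrix $A$. Let $\lambda$ be the largest absolute value of an eigenvalue of $A$ other than $d$, and put
$$\delta=\max\{\lambda/d,\ d^{-1/2}\}.$$
We call $\mathcal G$ *$g$-tree-like* if the ball of radius $g$ is a tree around all but at most $N/g$ nodes.

Let $U\in\mathbb R^{N\times k}$ contain orthonormal eigenvectors for the $k$ largest eigenvalues of $A$, or equivalently the $k$ lowest Laplacian frequencies. The signal is $U\bar x$, where $\bar x$ has mean zero and covariance $P\succ0$. It is observed on a set $S$ in white noise of variance $\sigma^2$. Let $D=\operatorname{diag}(D_i)$ be the indicator of $S$. The best linear estimator has error
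$$\operatorname{MSE}(S)=\operatorname{Tr}\big(P^{-1}+\sigma^{-2}U^\top DU\big)^{-1}.\tag{1}$$
The problem in [1] is to minimize (1) subject to $|S|\le k$. Its SDP relaxation allows any diagonal $D$ with $0\preceq D\preceq I$ and $\operatorname{Tr}D\le k$. We denote the optimal value of the relaxation by $\operatorname{SDP}$.

Write $\beta=k/N$ and $v=\beta(1-\beta)$. For $|S|=k$, let $\operatorname{cut}(S)$ be the number of edges leaving $S$, and define
$$r(S)=1-\frac{\operatorname{cut}(S)}{vdN}=\frac1{vdN}\sum_{i,j}A_{ij}(D_i-\beta)(D_j-\beta).\tag{2}$$
The second expression shows that $|r(S)|\le\delta$.

Let $\nu(dx)=(2\pi)^{-1}\sqrt{4-x^2}\,dx$ be the semicircle law, and choose $\theta$ with $\nu([\theta,2])=\beta$. For $\rho>0$, define $\chi$ and $\zeta\in(0,1)$ by
$$\chi=\int_\theta^2x\,\nu(dx)=\frac{(4-\theta^2)^{3/2}}{6\pi},\qquad \frac{\zeta}{(1-\zeta)^2}=v\rho.\tag{3}$$
Thus $\zeta/(1-\zeta)=\sqrt{v\rho+1/4}-1/2$.

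## 3. Limits on Schemes for Sampling Graph Signals

The following theorem is proved in Section 4.

**Theorem 1.** *For every $\beta_0\in(0,1/2]$ there are $\delta_0,C>0$ with the following property. For all $d$ and $\rho>0$ there is a $g$ such that, if $\mathcal G$ is $g$-tree-like, $\delta\le\delta_0$, $\beta\in[\beta_0,1-\beta_0]$ and $P=\rho\sigma^2I$, then every set $S$ of size $k$ satisfies*
$$\frac{\operatorname{MSE}(S)}{\sigma^2N}=\frac{\zeta}{1-\zeta}\left[\frac1{1-\beta+\beta\zeta}+\frac{\chi^2}{v^2}\,\frac{\zeta^2}{1+\zeta}\,r(S)+\operatorname{err}(S)\right],\qquad|\operatorname{err}(S)|\le C\delta^2.\tag{4}$$

Only $g$ depends on $\rho$. This dependence is unavoidable, since on a fixed graph the optimal value of $\operatorname{MSE}/\sigma^2$ stays bounded as $\rho\to\infty$.

Two-sided expansion is also necessary. On a bipartite regular graph, take $k=N/2$, let $S$ be one side, and build $U$ from the singular vectors of the biadjacency matrix. Then $U^\top DU=I/2$, so $\operatorname{MSE}(S)\le\sigma^2N$ at every SNR.

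### 3.1. Sampling via SDP relaxation

The first consequence requires no stationarity.

**Corollary 1.** *Let $P\succ0$ be arbitrary, and let $\mathcal G$ and $\beta$ satisfy the hypotheses of Theorem 1 with $\rho=\lambda_{\min}(P)/\sigma^2$. For a constant $C'$ depending only on $\beta_0$, and with $\delta_0$ reduced so that $C'\delta_0<1$,*
$$\operatorname{SDP}\le\sigma^2N,\qquad\min_{|S|\le k}\operatorname{MSE}(S)\ge(1-C'\delta)\big(\sqrt{v\rho}-\tfrac12\big)\sigma^2N.$$

*Proof.* The feasible point $D=\beta I$ has value at most $\sigma^2k/\beta=\sigma^2N$. Enlarging $S$ to size $k$ and replacing $P$ by $\lambda_{\min}(P)I$ can only decrease (1). The bracket in (4) is at least $1-C'\delta$. ∎

No rounding procedure can therefore approach the SDP value on these graphs at high SNR.

For white priors, these graphs are also nearly the worst possible. On any graph, the determinantal distribution of [3] with all weights equal to $p$ has expected size $Np+(1-p)kp\rho/(1+p\rho)$ and expected MSE at most $\sigma^2k\rho/(1+p\rho)$. For $p=\beta(1-\zeta)$, the first quantity is $k$ and the second is $\sigma^2N$ times the leading term of (4).

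### 3.2. Sampling via greedy and other schemes

Under the hypotheses of Theorem 1, any two $k$-node sets have MSEs within a factor $1+O(\delta)$ of each other. No method can thus improve on either algorithm of [1] by more than this factor. By comparison, the guarantee in [1, Theorem 1] is never smaller than $\operatorname{Tr}(P)/e$, which exceeds the true MSE by a factor of order $\sqrt\rho$ at high SNR.

The remaining room for improvement is a cut problem. By (4), a $k$-node set of maximum cut is optimal up to a factor $1+O(\delta^2)$, while a uniformly random set has $\mathbb E\,r(S)=-1/(N-1)$. On random graphs we can evaluate the difference. Let $\mathsf P_*\approx0.7632$ be the Parisi constant.

**Corollary 2.** *There are $d_0$ and a function $\eta(d)\to0$ such that the following holds for all fixed $d\ge d_0$ and $\rho>0$. Let $\mathcal G$ be a uniformly random $d$-regular graph, $k=N/2$ and $P=\rho\sigma^2I$. With probability tending to one as $N\to\infty$ through even values,*
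$$\min_{|S|=k}\operatorname{MSE}(S)=\frac{\sigma^2N\rho}{2\sqrt{1+\rho}}\left[1-\frac{256\,\mathsf P_*}{9\pi^2\sqrt d}\left(\frac{\sqrt{1+\rho}-1}{\sqrt{1+\rho}+1}\right)^2+\operatorname{err}\right],\qquad|\operatorname{err}|\le\frac{\eta(d)}{\sqrt d}.$$
*The maximum over $|S|=k$ satisfies the same formula with $\mathsf P_*$ replaced by $-\mathsf P_*$.*

*Proof.* With high probability, $\lambda\le2\sqrt{d-1}+1$ [14], and $\mathcal G$ is $g$-tree-like for any fixed $g$ [15]. By [16, Theorem 1.5], with high probability the largest and smallest bisections have
$$N\big(d/4\pm\mathsf P_*\sqrt{d/4}+o_d(\sqrt d)\big)$$
edges. The extreme values of $r(S)$ are therefore $\mp(2\mathsf P_*+o_d(1))/\sqrt d$. Substitute these into (4), together with $v=1/4$, $\chi=4/(3\pi)$ and $\zeta=(\sqrt{1+\rho}-1)/(\sqrt{1+\rho}+1)$. ∎

Numerically, $256\,\mathsf P_*/(9\pi^2)\approx2.20$.

## 4. Proof of Theorem 1

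By scaling, take $\sigma=1$. All constants depend only on $\beta_0$, and $\delta_0$ is taken sufficiently small. We often use $1/d\le\delta^2$. From now on $\mathbb E$ is the uniform average over the nodes or the directed edges of $\mathcal G$, and $\|\cdot\|_p$ is the corresponding $L^p$ norm.

### 4.1. Reduction to the covering tree

Let $\mathbb T$ be the universal cover of $\mathcal G$, lift $D$ to it, and put $q=d-1$. On bounded operators that commute with the deck transformations, $\tau(X)=\mathbb E X_{ii}$ is a trace.

The spectral measure of $A_{\mathbb T}/\sqrt q$ at a node is the Kesten–McKay law [17],
$$\nu'(dx)=\frac{dq}{d^2-qx^2}\,\nu(dx)=(1+O(1/d))\,\nu(dx).$$
Choose $\theta'=\theta+O(1/d)$ with $\nu'([\theta',2])=\beta$. Let $\operatorname{sg}(x)$ equal $1$ for $x\ge\theta'$ and $-1$ otherwise. Define
$$Q=\operatorname{sg}(A_{\mathbb T}/\sqrt q),\qquad\Pi=\tfrac12(I+Q),\qquad\mathcal M=\tau\big([\Pi(\rho^{-1}I+D)\Pi]^{-1}\big).$$
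Inverses of compressions are taken on the range of $\Pi$ and extended by zero.

**Lemma 1.** *For fixed $d$ and $\rho$, we have $\operatorname{MSE}(S)/N-\mathcal M\to0$ as $g\to\infty$, uniformly over $g$-tree-like graphs, $\beta$ and $S$.*

*Proof.* Let $\psi(x)=(\rho^{-1}+x)^{-1}-\rho$. The two quantities are $\rho\beta+N^{-1}\operatorname{Tr}\psi(UU^\top DUU^\top)$ and $\rho\beta+\tau(\psi(\Pi D\Pi))$. By polynomial approximation on $[0,1]$, it suffices to compare $N^{-1}\operatorname{Tr}(DUU^\top)^n$ with $\tau((D\Pi)^n)$ for each fixed $n$.

As $g\to\infty$, the spectral moments of $A/\sqrt q$ converge to those of $\nu'$, which has a bounded density. Given $\eta>0$, approximate the step function by a polynomial $p:[-d,d]\to[0,1]$, of degree depending only on $d$ and $\eta$, so that for large $g$
$$\tau\big((p(A_{\mathbb T})-\Pi)^2\big)\le\eta^2,\qquad N^{-1}\|p(A)-UU^\top\|_F^2\le\eta^2.$$
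Replacing the projectors by these polynomials changes each normalized trace by at most $n\eta$. The $(i,i)$ entries of $(Dp(A))^n$ and $(Dp(A_{\mathbb T}))^n$ are bounded by one, and they agree whenever the ball of radius $n\deg p$ around $i$ is a tree. ∎

It therefore suffices to prove (4) for $\mathcal M$. We regard $\zeta\in[0,1)$ as the free parameter and set
$$p_i=\beta+\zeta(D_i-\beta),\qquad w_i=\frac{(1-\beta)p_i}{\beta(1-p_i)},\qquad b_i=\frac{w_i-1}{w_i+1},\qquad\mu=2\beta-1.$$
Let $p_+$ and $p_-$ be the values of $p_i$ on and off $S$. By (3), $w_i$ is proportional to $1+\rho D_i$. Direct calculation gives
$$2p_i-1=b_i+\frac{(1-b_i^2)\mu}{1+\mu b_i},\qquad\frac{1-b_i^2}{(1+\mu b_i)^2}=\frac{p_i(1-p_i)}v,\qquad\tilde b_i:=\frac{b_i}{1+\mu b_i}=\frac{\zeta(D_i-\beta)}{2v}.\tag{5}$$
Let $W=\operatorname{diag}(w_i)$ and $B=\operatorname{diag}(b_i)$, so that $\|B\|<1$. Define $h_i$ by
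$$(Q+B)^{-1}_{ii}=\frac{\mu}{1+\mu b_i}-\frac{h_i}{(1+\mu b_i)^2},$$
and let $h_+$ and $h_-$ be its averages on and off $S$.

**Lemma 2.** *We have*
$$p_+h_++(1-p_-)h_-=0,\tag{6}$$
*and, for $\zeta>0$,*
$$\mathcal M=\frac{\zeta}{(1-\zeta)(1-\beta+\beta\zeta)}+\frac{\zeta^2}{2v(1-\zeta^2)}(h_+-h_-).\tag{7}$$

*Proof.* Put $\Xi=W(\Pi W\Pi)^{-1}$ and $G=W\Pi-(I-\Pi)$. Then $\Xi G=G\Pi$ and $Q+B=(I-B)G$. Hence
$$(I-B)(2\Xi-I)(I-B)^{-1}=(Q+B)Q(Q+B)^{-1}=B+(I-B^2)(Q+B)^{-1}.$$
Taking diagonals and using (5) gives $\Xi_{ii}=p_i-p_i(1-p_i)h_i/(2v)$.

Since $\Xi$ is similar to $\Pi$, we have $\mathbb E\,\Xi_{ii}=\beta=\mathbb Ep_i$. This gives (6), because $\beta(1-p_+)=(1-\beta)p_-=v(1-\zeta)$. Moreover,
$$\mathcal M=\rho\,\mathbb E\frac{\Xi_{ii}}{1+\rho D_i}=\rho\beta-\frac{\rho^2p_+}{1+\rho}\Big(\beta-\frac{1-\zeta}2h_+\Big).$$
By (3), $\rho p_+/(1+\rho)=\zeta/(1-p_-)$. By (6), $h_+=(1-p_-)(h_+-h_-)/(1+\zeta)$. Substitution yields (7). ∎

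Theorem 1 thus follows once we show, uniformly in $\zeta$, that
$$h_+-h_-=\frac{2\chi^2\zeta}{v}\,r(S)+O(\delta^2).\tag{8}$$

### 4.2. An operator recursion

A *contraction* will mean a symmetric operator $X$ with $\|X\|<1$. Write
$$\mathcal D_X(\xi)=\big(\|\xi\|^2-\|X\xi\|^2\big)^{1/2}.$$

Let $\tilde Q$ be a symmetric involution, $\tilde B$ a contraction, and $V$ an isometry with $\tilde QV=V\tilde T$. In block form with respect to the range of $V$ and its orthogonal complement,
$$V^\top(\tilde Q+\tilde B)^{-1}V=(\tilde T+X)^{-1},\qquad X=\tilde B_{11}-\tilde B_{12}(\tilde Q_{22}+\tilde B_{22})^{-1}\tilde B_{21}.\tag{9}$$
Given $\xi$, put $x'=-(\tilde Q_{22}+\tilde B_{22})^{-1}\tilde B_{21}\xi$ and $x=V\xi+x'$. Then $\tilde Bx=VX\xi-\tilde Qx'$. It follows that $\mathcal D_{\tilde B}(x)=\mathcal D_X(\xi)$, and hence $\|X\|\le\|\tilde B\|$.

A *site* $\alpha$ is a node or a directed edge of $\mathbb T$. It carries a rooted tree $\mathbb T_\alpha$.

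- For a node $i$, this is $\mathbb T$ rooted at $i$. The *children* of $i$ are the $d$ edges leaving it.
- For an edge $(i,j)$, it is the component of $j$ after the edge is deleted, rooted at $j$. The children are the $q$ edges $(j,l)$ with $l\ne i$.

Let $A_\alpha$ be the adjacency operator of $\mathbb T_\alpha$, and let $V_\alpha\mathbf e_a$ be the normalized indicator of its $a$th level. Then $A_\alpha V_\alpha=\sqrt q\,V_\alpha J_\alpha$, where $J_\alpha$ is the Jacobi matrix of $\nu$ for an edge and of $\nu'$ for a node. The involution $T_\alpha=\operatorname{sg}(J_\alpha)$ is denoted by $T$ for edges and by $T'$ for nodes.

Apply (9) to $\operatorname{sg}(A_\alpha/\sqrt q)$, the restriction of $B$, and $V_\alpha$. This defines a contraction $X_\alpha$, and we put $\Gamma_\alpha=(T_\alpha+X_\alpha)^{-1}$. These operators depend only on the image of $\alpha$ in $\mathcal G$, and they are norm-continuous in $\zeta$.

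Next, let $X_1,\dots,X_n$ be contractions on $\ell^2$. Apply (9) to $\bigoplus_jT$, $\bigoplus_jX_j$ and $V\xi=n^{-1/2}(\xi,\dots,\xi)$. We call the resulting contraction $\bar X$ their *mean*. Writing $x=n^{-1/2}(\xi_j)_j$ with $\xi_j=H_j\xi$, we obtain
$$(T+\bar X)^{-1}=\operatorname{avg}_j(T+X_j)^{-1},\qquad\operatorname{avg}_jH_j=I,\qquad\bar X=\operatorname{avg}_jX_jH_j,\tag{10}$$
$$X_j\xi_j-\bar X\xi=-T(\xi_j-\xi),\qquad\operatorname{avg}_j\mathcal D_{X_j}(\xi_j)^2=\mathcal D_{\bar X}(\xi)^2.\tag{11}$$

**Lemma 3.** *Let $b_\alpha$ be the value of $b$ at the root of $\mathbb T_\alpha$, and let $\bar X_\alpha$ be the mean of $X_f$ over the children $f$ of $\alpha$. Then $X_\alpha=b_\alpha\oplus\bar X_\alpha$.*

*Proof.* If there are $n$ children, put $\tilde V=n^{-1/2}\sum_fV_f$, so that $V_\alpha=1\oplus\tilde V$. By (10), applying (9) to $\bigoplus_f\operatorname{sg}(A_f/\sqrt q)$, $B$ and $\tilde V$ gives $\bar X_\alpha$.

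Vectors orthogonal to the range of $V_\alpha$ vanish at the root and sum to zero on the first level. On this invariant subspace, $A_\alpha$ therefore agrees with $\bigoplus_fA_f$. The blocks $\tilde Q_{22}$ in the two applications of (9) coincide, and the claim follows. ∎

Write $T'\mathbf e_0=\mu\oplus\phi$. Then $\|\phi\|^2=4v$ and
$$\phi_0=2\sqrt{q/d}\int_{\theta'}^2x\,\nu'(dx)=2\chi+O(1/d).$$
We have $(Q+B)^{-1}_{ii}=(\Gamma_i)_{00}$ and $(T'+b_iE_0)^{-1}\mathbf e_0=T'\mathbf e_0/(1+\mu b_i)$. Two applications of the resolvent identity give
$$h_i=\phi^\top\bar X_i\phi+O\big(\|\bar X_i\|^2\|\Gamma_i\|\big).\tag{12}$$

Finally, let $X_*$ be the mean of $X_e$ over all directed edges of $\mathcal G$, and set
$$\Delta_\alpha=\bar X_\alpha-X_*,\qquad F=X_*-0\oplus X_*,\qquad Z_e=(X_e-X_*)\Gamma_e=I-(T+X_*)\Gamma_e.$$
Let $\bar Z_\alpha$ be the ordinary average of $Z_f$ over the children of $\alpha$. By (10) and Lemma 3,
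$$\mathbb EZ_e=0,\qquad\Delta_\alpha=\bar Z_\alpha(T+\bar X_\alpha),\qquad X_\alpha-X_*=(b_\alpha\oplus\Delta_\alpha)-F.\tag{13}$$

### 4.3. A Harnack inequality

The trivial bound $\|\Gamma_\alpha\|\le(1-\|B\|)^{-1}$ diverges with the SNR. We replace it using an uncertainty principle.

**Lemma 4.** *There is a constant $\kappa\ge2$ such that, with $\Lambda=\operatorname{diag}(\kappa^{3a})_{a\ge0}$, every vector $x=x'+x''$ in an eigenspace of $T$ or $T'$ satisfies*
$$\|x\|\le\kappa\sqrt t\,\|x'\|+t^{-1}\|\Lambda x''\|\qquad(t\ge1).$$

*Proof.* Identify $\ell^2$ with $L^2(\nu)$ or $L^2(\nu')$ through orthonormal polynomials. Then $x$ vanishes on one side of $\theta'$. That side contains an interval $\mathcal I$ of constant length on which the density is bounded below.

For $n\ge1$, the function $x-x_{\ge n}$ is a polynomial of degree below $n$, and it equals $-x_{\ge n}$ on $\mathcal I$. Expanding it in the Legendre polynomials of $\mathcal I$ bounds it by $C^n\|x_{\ge n}\|$ on $[-2,2]$. Thus, for a suitable $\kappa$,
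$$\|x\|\le\kappa^n\|x_{\ge n}\|\le\kappa^n\|x'\|+\kappa^{-2n}\|\Lambda x''\|.$$
Choose $n\ge1$ with $\sqrt t\le\kappa^n\le\kappa\sqrt t$. ∎

Call an operator $X^\circ$ *tame* if $\|X^\circ\|\le\frac12$ and $\|\Lambda X^\circ x\|\le\frac12\|\Lambda x\|$ for all $x$. For $y\ge1$, call a contraction $X$ *$y$-localized* if
$$X=X^\circ+X'+X'',\qquad X^\circ\text{ tame},\qquad\|X'\|\le1-\|X\|^2,\qquad\|\Lambda X''\|\le y.$$

**Lemma 5.** *(a) If $X$ is $y$-localized, then $\|(T+X)^{-1}\|$ and $\|(T'+X)^{-1}\|$ are at most $Cy$.*

*(b) If $X_j$ and $\bar X$ in (11) are both $y$-localized, then*
$$\|\xi_j\|\le3\|\xi\|+C\sqrt y\,\big(\mathcal D_{X_j}(\xi_j)+\mathcal D_{\bar X}(\xi)\big).$$

*Proof.* For $x=(I\pm X)\xi$ we have
$$(I\mp X^\circ)x=(I-X^2)\xi\pm X'x\pm X''x.$$
Both $\|(I-X^2)\xi\|$ and $\|X'\|\|\xi\|$ are at most $\mathcal D_X(\xi)$. Inverting $I\mp X^\circ$ by its Neumann series gives
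$$(I\pm X)\xi=x'+x'',\qquad\|x'\|\le6\mathcal D_X(\xi),\qquad\|\Lambda x''\|\le4y\|\xi\|.\tag{14}$$

For (a), let $z=(T+X)\xi$. Then $\mathcal D_X(\xi)^2\le2\|z\|\|\xi\|$ and $(I\mp T)\xi=(I\pm X)\xi\mp z$. Apply Lemma 4 to these two vectors with $t=8y$, and average. This gives
$$\|\xi\|\le C\sqrt y\big(\sqrt{\|z\|\|\xi\|}+\|z\|\big)+\tfrac12\|\xi\|,$$
so $\|\xi\|\le Cy\|z\|$. The same argument applies to $T'$.

For (b), (11) gives $(I\mp T)(\xi_j-\xi)=(I\pm X_j)\xi_j-(I\pm\bar X)\xi$. By (14) and Lemma 4 with $t=8y$,
$$\|\xi_j-\xi\|\le C\sqrt y\big(\mathcal D_{X_j}(\xi_j)+\mathcal D_{\bar X}(\xi)\big)+\tfrac12(\|\xi_j\|+\|\xi\|).$$
Rearranging proves the claim. ∎

We measure localization by weighted row norms. A cutoff $s$ is needed because these norms are not yet known to be finite. Let $L=2\kappa^3$, and for $s\in[1,\infty]$ define
$$|X|_s=\|\Omega_sX\|_F,\qquad\Omega_s=\operatorname{diag}\big(L^a\min\{1,(s-a)_+\}\big)_{a\ge0}.$$
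We usually omit the subscript. These seminorms satisfy
$$|XX'|\le|X|\,\|X'\|,\qquad|0\oplus X|\le L|X|,\qquad|E_0|=1,\qquad\|X\|\le|X|_\infty.$$
Put
$$\Theta(\zeta,s)=|F_{\ge1}|_s+\big(\mathbb E|\Delta_e|_s^2\big)^{1/2}.$$
Call $(\zeta,s)$ *admissible* if there are a tame $X^\circ$ and an integer $1\le n\le s$ such that
$$\|X_*-X^\circ\|+\|(X-X_*)_{\ge n}\|<1-\|B\|^2\quad\text{for all sites }\alpha\text{ and }X\in\{X_\alpha,\bar X_\alpha\}.\tag{15}$$

**Lemma 6.** *Suppose $(\zeta,s)$ is admissible and $\Theta(\zeta,s)\le1$. There are finite numbers $Y_\alpha\ge1$ such that:*

1. *$Y_\alpha\le C(1+|\Delta_\alpha|^2)$;*
2. *each of $|X_\alpha-X_*|$, $|\Delta_\alpha|$, $\|\Gamma_\alpha\|$ and $\|(T+\bar X_\alpha)^{-1}\|$ is at most $CY_\alpha$;*
3. *$Y_\alpha^2\le C\operatorname{avg}_fY_f^2$, where $f$ ranges over the children of $\alpha$.*

*Proof.* Row $0$ of $F$ is row $0$ of $X_*$, so $|F|\le2$. By (13) and (10), all $|X_\alpha-X_*|$ and $|\Delta_\alpha|$ are finite. For $X\in\{X_\alpha,\bar X_\alpha\}$, define
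$$\Phi_X(t)=\big|(X-X_*)(I-X^2+t^{-1}I)^{-1/2}\big|,\qquad Y(X)=\min\{t\ge1:\Phi_X(t)\le t\}.$$
The function $\Phi_X(t)^2/t$ is continuous, nonincreasing and at most $|X-X_*|^2$. Consequently,
$$|X-X_*|\le2Y(X),\qquad Y(X)\le1+|X-X_*|^2,\qquad\Phi_X(t)^2\le tY(X)\ \text{ for }t\ge Y(X).\tag{16}$$
Also $\Phi_X(Y(X))=Y(X)$ unless $Y(X)=1$.

Splitting $X-X_*$ at row $n$ in (15) shows that $X$ is $2Y(X)$-localized. Set $Y_\alpha=\max\{Y(X_\alpha),Y(\bar X_\alpha)\}$. Assertion 2 follows from (16) and Lemma 5(a).

Since $X_\alpha$ is block diagonal, (13) and (16) give, for $t\ge Y(\bar X_\alpha)$,
$$\Phi_{X_\alpha}(t)\le3\sqrt t+L\,\Phi_{\bar X_\alpha}(t)\le(3+L)\sqrt{t\,Y(\bar X_\alpha)}.$$
Thus $Y_\alpha\le(3+L)^2Y(\bar X_\alpha)$, which proves assertion 1.

For assertion 3, write $y=Y(\bar X_\alpha)$, $y_f=Y(X_f)$ and $t_f=\max\{y,y_f\}$. It suffices to show $y^2\le C\operatorname{avg}_fy_f^2$, and we may assume $y>1$. Put
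$$K=I-\bar X_\alpha^2+y^{-1}I,\qquad K_f=I-X_f^2+t_f^{-1}I.$$
Both $X_f$ and $\bar X_\alpha$ are $2t_f$-localized, so Lemma 5(b) gives
$$\|K_f^{1/2}\xi_f\|^2\le C\big(\mathcal D_{X_f}(\xi_f)^2+\mathcal D_{\bar X_\alpha}(\xi)^2+y^{-1}\|\xi\|^2\big).$$
Averaging and using (11), we obtain $\operatorname{avg}_fH_f^\top K_fH_f\preceq CK$. By (10),
$$\Delta_\alpha K^{-1/2}=\operatorname{avg}_f\big[(X_f-X_*)K_f^{-1/2}\big]\big[K_f^{1/2}H_fK^{-1/2}\big].$$
View the right side as a block row times a block column, each normalized by the square root of the number of children. The column has bounded operator norm. Hence (16) gives
$$y^2=\Phi_{\bar X_\alpha}(y)^2\le C\operatorname{avg}_f\Phi_{X_f}(t_f)^2\le C\operatorname{avg}_f(y_f^2+y\,y_f).$$
Young's inequality absorbs the mixed term and proves assertion 3. ∎

### 4.4. Using expansion

Let $u$ be a function from directed edges to a Hilbert space. Let $\mathcal Au$ and $\mathcal Bu$ be its averages over the children of nodes and of edges, respectively. Both operators preserve $\mathbb E$ and do not increase $L^2$ norms. Let $\omega(u)$ be the $L^2$ distance from $u$ to the functions of $(i,j)$ that depend only on $j$.

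On such functions $\mathcal A$ acts as $A/d$. Moreover,
$$(\mathcal Bu)_{(i,j)}=(\mathcal Au)_j+q^{-1}\big((\mathcal Au)_j-u_{(j,i)}\big),$$
and $2/q\le\delta$. For $\mathbb Eu=0$, it follows that
$$\|\mathcal Au\|_2\le\delta\|u\|_2+\omega(u),\qquad\|\mathcal Bu\|_2\le2\delta\|u\|_2+\omega(u),\qquad\|\mathcal B^2u\|_2\le3\delta\|u\|_2.\tag{17}$$
For operator-valued functions we use (17) with the Hilbert seminorm $|\cdot|$.

**Lemma 7.** *Under the hypotheses of Lemma 6, there is a constant $C_0$ such that $\Theta(\zeta,s)\le C_0\delta$. Furthermore, for averages over either nodes or edges,*
$$\mathbb EY_\alpha^8\le C,\qquad\mathbb E\,Y_\alpha^2|\Delta_\alpha|^2\le C\delta^2,\qquad\omega(Z)\le C/d.\tag{18}$$

*Proof. Moments.* Put $u_e=Y_e^4$. Lemma 6(3) and Jensen's inequality give $u\le C\mathcal B^2u$. By (17),
$$\|u\|_2\le C\,\mathbb Eu+C\delta\|u\|_2,$$
so $\|Y\|_8\le C\|Y\|_4$ on edges. Hölder's inequality gives $\|Y\|_4\le\|Y\|_1^{1/7}\|Y\|_8^{6/7}$, and Lemma 6(1) gives $\|Y\|_1\le C$. Hence $\|Y\|_8\le C$.

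Applying (17) again, we obtain $Y_e^4\le C_2+\eta_e$, where $C_2$ is a constant, $\eta_e\ge0$ and $\|\eta\|_2\le C\delta$. By Lemma 6(3), the same holds on nodes after increasing $C_2$. Thus, on both nodes and edges,
$$\mathbb EY_\alpha^8\le C,\qquad\mathbb E\big[Y_\alpha^8\,\mathbf 1\{Y_\alpha^4>2C_2\}\big]\le C\delta^2.\tag{19}$$

*Dependence on the tail of an edge.* Let $e=(i,j)$ and $e'=(i',j)$. Their sets of children differ only in $f=(j,i')$ and $f'=(j,i)$. Let $y$ be the largest value of $Y$ on these four edges. By (10) and Lemma 6(2),
$$\|\bar X_e-\bar X_{e'}\|\le4\|\Gamma_f-\Gamma_{f'}\|/q\le Cy/d,\qquad\|\Gamma_e-\Gamma_{e'}\|\le Cy^3/d.$$
By (13),
$$|\Delta_e-\Delta_{e'}|\le2|Z_f-Z_{f'}|/q+|\bar Z_{e'}|\,\|\bar X_e-\bar X_{e'}\|\le Cy^3/d.$$
Therefore
$$|Z_e-Z_{e'}|\le L|\Delta_e-\Delta_{e'}|\,\|\Gamma_e\|+|X_{e'}-X_*|\,\|\Gamma_e-\Gamma_{e'}\|\le Cy^4/d.$$
Choose $j$ uniformly, and choose $i,i'$ independently among its neighbors. Each of the four edges is then uniform, so (19) gives $\omega(Z)\le C/d$.

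*The improved bounds.* Since $|Z_e|\le CY_e^2$, we have $\|Z\|_2\le C$. Equations (13) and (17) now give $\mathbb E|\Delta_\alpha|^2\le C\delta^2$ on nodes and on edges. Splitting according to whether $Y_\alpha^4>2C_2$ and using (19) gives the middle bound in (18).

Finally, $\mathbb EZ_e=0$ can be written as
$$F=\mathbb E\big[(b_e\oplus\Delta_e)\Gamma_e\big](T+X_*).$$
Removing row $0$ gives $|F_{\ge1}|\le2L\,\mathbb E\big[|\Delta_e|\,\|\Gamma_e\|\big]\le C\delta$. ∎

### 4.5. Continuation to every SNR

**Lemma 8.** *For every $\zeta\in[0,1)$, the pair $(\zeta,\infty)$ is admissible, $\Theta(\zeta,\infty)\le C_0\delta$, and $\|X_*\|\le C\delta$.*

*Proof.* Suppose first that $\Theta(\zeta,\infty)\le C_0\delta$. Since $F$ is symmetric, its entries satisfy $|F_{aa'}|\le C_0\delta L^{-\max\{a,a'\}}$ for $(a,a')\ne(0,0)$. Let $\mathsf R$ be the right shift on $\ell^2$. Solving $F=X_*-0\oplus X_*$ entry by entry gives
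$$X_*=\sum_{a,a'\ge0}F_{aa'}\,\mathsf R^a(\mathsf R^\top)^{a'}.$$
Conjugation by $\Lambda$ multiplies the $(a,a')$ term by $\kappa^{3(a-a')}$. Since $L=2\kappa^3$ and $\sum_{n\ge1}(2n+1)2^{-n}=5$,
$$\|X_*-F_{00}I\|\le5C_0\delta,\qquad\|\Lambda(X_*-F_{00}I)\Lambda^{-1}\|\le5C_0\delta.\tag{20}$$

If $(\zeta,\infty)$ is also admissible, then (12), (18) and (20) give $h_\pm=4vF_{00}+O(\delta+F_{00}^2)$. The coefficients in (6) are positive and sum to $1+\zeta$. Hence, for a constant $C_1$,
$$|F_{00}|\le C_1(\delta+F_{00}^2).\tag{21}$$

Now define
$$\mathcal Z=\{\zeta\in[0,1):\ \Theta(\zeta,\infty)\le C_0\delta,\ \ |F_{00}|\le2C_1\delta\}.$$
This set contains $0$, where $B$ and all $X_\alpha$ vanish. It is closed in $[0,1)$, because $F_{00}$ is continuous and $\Theta(\cdot,\infty)$ is the supremum of the continuous functions $\Theta(\cdot,s)$ with $s<\infty$.

To see that $\mathcal Z$ is open, let $\zeta_0\in\mathcal Z$. By (20), $X^\circ=X_*(\zeta_0)$ is tame for small $\delta_0$. At $\zeta_0$, the finitely many operators $X-X_*$ in (15) have finite Frobenius norm, by (13) and (10). Thus (15) holds at $\zeta_0$ for some $n$. By norm-continuity it holds, with the same $X^\circ$ and $n$, on a relatively open interval $\mathcal I$ containing $\zeta_0$.

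On the connected set $\mathcal I\times[n,\infty)$, the function $\Theta$ is continuous. By Lemma 7 it takes no value in $(C_0\delta,1]$. It is at most $C_0\delta$ at $(\zeta_0,n)$, and hence everywhere on this set. Letting $s\to\infty$ gives $\Theta(\zeta,\infty)\le C_0\delta$ on $\mathcal I$.

Shrink $\mathcal I$ so that $|F_{00}|\le1/(2C_1)$ there. Then (21) gives $|F_{00}|\le2C_1\delta$ on $\mathcal I$. So $\mathcal Z$ is open and equals $[0,1)$. Admissibility was established along the way, and (20) bounds $\|X_*\|$. ∎

### 4.6. The cut term

We can now use (18) with $s=\infty$ for every $\zeta$. Lemma 8 also gives $|F|\le C\delta$.

Put $\Gamma_e^0=(T+b_eE_0)^{-1}$. Since $T_{00}=\mu+O(1/d)$, the rank-one inversion formula gives $\|\Gamma^0_e\|\le C$ and
$$b_eE_0\Gamma_e^0=\frac{b_e}{1+T_{00}b_e}E_0T=\big(\tilde b_e+O(1/d)\big)E_0T,$$
where $\tilde b_e$ is the value of $\tilde b$ at the head of $e$. By (13),
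$$Z_e-b_eE_0\Gamma_e^0=(0\oplus\Delta_e-F)\Gamma_e+b_eE_0(\Gamma_e-\Gamma_e^0).$$
Since $\|\Gamma_e-\Gamma^0_e\|\le C\|\bar X_e\|\|\Gamma_e\|$, the right side has norm $|\cdot|$ at most $CY_e(\delta+|\Delta_e|)$.

Set $u_e=Z_e-\tilde b_eE_0T$. By (5), (13) and (18),
$$\mathbb Eu=0,\qquad\|u\|_2\le C\delta,\qquad\omega(u)=\omega(Z)\le C\delta^2.$$
The first inequality in (17) therefore gives
$$\bar Z_i=(A\tilde b/d)_i\,E_0T+O(\delta^2)\qquad\text{in }L^2.$$

We have $\Delta_i=\bar Z_iT+\bar Z_i\bar X_i$, and both $\|\bar Z_i\|$ and $\|\bar X_i\|$ are $O(\delta)$ in $L^2$. Thus $\Delta_i=(A\tilde b/d)_iE_0+O(\delta^2)$ in $L^1$. The remainder in (12) is also $O(\delta^2)$ in $L^1$, by (18) and Lemma 8. Hence
$$h_i=\phi^\top X_*\phi+\phi_0^2\,(A\tilde b/d)_i+O(\delta^2)\qquad\text{in }L^1.$$
The constant term cancels in $h_+-h_-=v^{-1}\mathbb E[(D_i-\beta)h_i]$. Using (2), (5) and $\phi_0=2\chi+O(1/d)$, we conclude that
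$$h_+-h_-=\frac{\phi_0^2\zeta}{2v}\,r(S)+O(\delta^2)=\frac{2\chi^2\zeta}{v}\,r(S)+O(\delta^2).$$
This is (8). Together with Lemmas 1 and 2, it proves Theorem 1. ∎

## 5. Conclusion

For white low-pass signals sampled at the critical rate on strong, locally tree-like regular expanders, we determined the MSE of every sampling set up to a relative error $O(\delta^2)$. At high SNR it is of order $\sigma^2N\sqrt\rho$, the geometric mean of the orders of the SDP bound and the weak-submodularity bound in [1]. Node selection affects only a relative term of order at most $\delta$, and optimizing that term is a maximum-cut problem.

The argument needs regularity and a small, unspecified $\delta_0$, hence a large degree. It does not cover cubic graphs or the dense Erdős–Rényi graphs simulated in [1]. For general non-stationary priors it gives the lower bound of Corollary 1, but not the exact expansion.
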